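\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\hD}{\widehat D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\sw}{\mathsf w}

\title{Eigenspace Movement Between Overlapping Windows:\\
Sharp Bands and the Null Law in Every Dimension}
\author{Claude}
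\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rolling covariance monitor reports the distance $\hD$ between the top-$K$
eigenprojectors of two windows of length $M$ that lie $s$ dates apart.
\citet{Koman} bounds the deviation of $\hD$ from its population counterpart by a
Davis--Kahan band, which does not shrink when the dimension $N$ is comparable to
$M$, and derives a null law for fixed $N$. We improve both results.
For the band, we find the optimal worst-case form and show that, for independent
observations with four moments, the overlap narrows it by a further factor of
order $\sqrt{s/M}$.
For the null law, we determine the asymptotic distribution of $\hD$ for Gaussian
data in every dimension and at every stride $1\le s\le M$, with an arbitrary
spectrum below the cut and throughout the supercritical range. The law is
explicit and shows that the order of the new band is attained.
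It also shows that the parametric bootstrap, whose validity in high dimensions
was left open, is inconsistent there, and it yields a corrected test with
asymptotically exact size whenever $s=o(M)$.
\end{abstract}

\tableofcontents

\section{Introduction}

The leading eigenspace of a rolling covariance estimate moves at every date,
whether or not the population has changed. To interpret an observed movement one
must know how much of it sampling noise can explain. The question is hardest in
the setting of most applications, where the number of variables is comparable to
the window length and successive windows have nearly all their data in common.

\citet{Koman} gives two answers. The main one, his Theorem~1, bounds the
difference between observed and latent movement by a multiple of the estimation
error divided by the eigengap. The second, his Proposition~2, is a first-order law
for the observed movement under no change. Both lose their force when $N$ is
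comparable to $M$. The band then stays of order one, the law is derived only for
fixed $N$, and the consistency of the bootstrap offered in its place is posed as an
open problem.

We start with the band. Under its own operator-norm hypotheses we find the best
possible bound, which for small errors is half as wide
(Proposition~\ref{prop:worst}). A larger gain has to come from the shared data.
Theorem~\ref{thm:band} shows that their cancellation survives the nonlinearity of
the projector and narrows the band by a factor of order $\sqrt{s/M}$. The
population may change at every date, and only independence and fourth moments are
used. For daily monitoring with $N\asymp M$ and a sufficiently wide gap, the width
falls from order one to order $M^{-1/2}$.

Our principal result, Theorem~\ref{thm:law}, gives the distribution of the
movement inside this band under no change. It assumes no relation among $N$, $M$
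and $s$. When the typical movement is small, the first-order law needs two
corrections, a deterministic factor for each leading eigenvalue and a division by
the realized variances of the factors in the two windows. When the typical movement
is of order one, the law is normal with a variance given in closed form.

The theorem settles the bootstrap question negatively. In the spiked model with
$N\asymp M$ and growing stride, resampling from the sample covariance or from its
Frobenius-optimal shrinkage produces a test whose size tends to zero, even for
strong spikes (Proposition~\ref{prop:boot}). An explicit reweighting of the
analytic null, computed from the sample eigenvalues, has the correct size in every
dimension for all strides $s=o(M)$ (Proposition~\ref{prop:test}).

Section~\ref{sec:setting} introduces the notation, and Section~\ref{sec:bounds}
proves the two bands. Section~\ref{sec:inference} states the null law, compares it
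with earlier work, and treats calibration. Section~\ref{sec:discussion} lists what
remains open. The longer proofs are in Appendix~\ref{app}.

\section{Setting and notation}\label{sec:setting}

The observations $r_1,\dots,r_{M+s}\in\R^N$ have known mean zero, and
$1\le s\le M$. The windows are $I_1=\{1,\dots,M\}$ and $I_2=\{s+1,\dots,s+M\}$,
with indicators $\pi_1,\pi_2$. The fresh fraction is $\phi=s/M$ and the overlap is
$\rho=1-\phi$. Window $a$ has sample covariance
$S_a=M^{-1}\sum_{k\in I_a}r_kr_k^\top$, population covariance $\Sigma_a=\E S_a$,
and an estimate $C_a$. We write $\|\cdot\|$ for the operator norm and $\cP(A)$ for
the projector onto the top $K$ eigenvectors of $A$. With $P_a=\cP(\Sigma_a)$ and
$\widehat P_a=\cP(C_a)$, the latent movement, the observed movement and the gaps are
\[
D=\|P_2-P_1\|_F,\qquad \hD=\|\widehat P_2-\widehat P_1\|_F,\qquad
\Delta_a=\lambda_K(\Sigma_a)-\lambda_{K+1}(\Sigma_a).
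\]
Given budgets $\|C_a-\Sigma_a\|\le\eta_a$, Theorem~1 of \citet{Koman} states that
\begin{equation}\label{eq:koman}
|\hD-D|\le\sqrt{2K}\,\min\Bigl\{1,\frac{2\eta_1}{\Delta_1}+\frac{2\eta_2}{\Delta_2}\Bigr\},
\end{equation}
where $\sqrt K\eta_a$ may be replaced by $\|C_a-\Sigma_a\|_F$ if that is known and
smaller. Outside \S\ref{sec:worst} we assume $\cP(C_a)=\cP(S_a)$. As
\citet[\S4.1]{Koman} observes, this holds for every rotation-equivariant shrinkage
rule that keeps the top $K$ eigenvalues above the others.

\section{Perturbation bounds}\label{sec:bounds}

\subsection{The optimal worst-case band}\label{sec:worst}

We first determine what the two budgets alone can give. The answer follows from
the double-angle theorem and the direct rotation of \citet{DK}.

\begin{proposition}[Optimal worst-case band]\label{prop:worst}
Suppose $\|C_a-\Sigma_a\|\le\eta_a<\Delta_a/2$, and let
$\vartheta_a=\frac12\arcsin(2\eta_a/\Delta_a)$. Then
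\[
|\hD-D|\le\sqrt{2K}\,\sin(\vartheta_1+\vartheta_2).
\]
If $N\ge2K$, equality is attained for all such values of $\eta_a$ and $\Delta_a$.
\end{proposition}

\begin{proof}
By the $\sin2\Theta$ theorem, every principal angle $\vartheta$ between $P_a$ and
$\cP(\Sigma_a+u(C_a-\Sigma_a))$, $0\le u\le1$, satisfies
$\sin2\vartheta\le2\eta_a/\Delta_a<1$. By continuity in $u$, all these angles are at
most $\vartheta_a$. The direct rotation $O_a$ with
$\widehat P_a=O_aP_aO_a^\top$ turns orthogonal planes through the principal angles,
so it moves no vector by an angle larger than $\vartheta_a$. Hence $O=O_1^\top O_2$
moves no vector by more than $\vartheta_1+\vartheta_2<\pi/2$. Since
$\hD=\|OP_2O^\top-P_1\|_F$,
\[
|\hD-D|\le\|OP_2O^\top-P_2\|_F=\sqrt2\,\|(I-P_2)OP_2\|_F
\le\sqrt{2K}\sin(\vartheta_1+\vartheta_2).
\]
For equality, take $c$ large and let $\Sigma_a$ and $C_a$ consist of $K$ copies of
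\[
cI+\frac{\Delta_a}2\begin{pmatrix}1&0\\0&-1\end{pmatrix}
\quad\text{and}\quad
cI+\frac{\Delta_a\cos2\vartheta_a}2
\begin{pmatrix}\cos2\vartheta_a&(-1)^a\sin2\vartheta_a\\
(-1)^a\sin2\vartheta_a&-\cos2\vartheta_a\end{pmatrix},
\]
both completed by diagonal entries $c-\Delta_a/2$. Then
$\|C_a-\Sigma_a\|=\eta_a$ and $D=0$, while the leading vectors of $C_1$ and $C_2$
in each block make the angle $\vartheta_1+\vartheta_2$.
\end{proof}

This bound is strictly below \eqref{eq:koman} unless both budgets vanish, and the
ratio of the two tends to $1/2$ as the budgets tend to zero.

\subsection{A band that uses the overlap}

In the extremal example the two errors point in opposite directions, which is
unlikely when the windows share most of their data. To use this we compare each
window with a matrix that contains only the shared noise, in the manner of
leave-one-out arguments \citep{CCFM}. Put
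\[
E_0=\frac1M\sum_{k\in I_1\cap I_2}(r_kr_k^\top-\E r_kr_k^\top),\qquad
\nu=\max_k\bigl\|\E(r_kr_k^\top-\E r_kr_k^\top)^2\bigr\|,\qquad
\delta=\|\Sigma_2-\Sigma_1\|.
\]

\begin{theorem}[Overlap-adjusted monitoring band]\label{thm:band}
Let the $r_k$ be independent with finite fourth moments, not necessarily
identically distributed. Fix $\eta\ge0$ with
$\Delta_*=\min(\Delta_1,\Delta_2)-2\eta>0$, and let $\mathcal B$ be the event that
$S_1-\Sigma_1$, $S_2-\Sigma_2$ and $E_0$ have norm at most $\eta$. For every
$\alpha\in(0,1)$, the bound
\begin{equation}\label{eq:band}
|\hD-D|\le\frac{2\sqrt{2K}}{\Delta_*}\sqrt{\frac{\phi\,\nu}{\alpha M}}
+\frac{9\sqrt K\,\eta\,\delta}{\Delta_*^2}
\end{equation}
holds on $\mathcal B$ outside an event of probability at most $\alpha$.
\end{theorem}

\begin{proof}
Let $\widetilde P_a=\cP(\Sigma_a+E_0)$, with ties broken by a fixed rule, and let
$E_a=S_a-\Sigma_a-E_0$. By the triangle inequality,
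\[
|\hD-D|\le\sum_{a=1}^2\|\widehat P_a-\widetilde P_a\|_F+\|\Theta\|_F,
\qquad \Theta=(\widetilde P_2-P_2)-(\widetilde P_1-P_1).
\]
The matrix $X=(I-\widehat P_a)\widetilde P_a$ solves
$S_aX-X(\Sigma_a+E_0)=(I-\widehat P_a)E_a\widetilde P_a$. On $\mathcal B$ the
eigenvalues that act on the left and on the right of $X$ are at least $\Delta_*$
apart, so
\[
\|\widehat P_a-\widetilde P_a\|_F=\sqrt2\,\|X\|_F\le\sqrt2\,\|E_a\widetilde P_a\|_F/\Delta_* .
\]
Now $E_a$ is a sum of $s$ independent centered terms and is independent of
$\widetilde P_a$. Thus $\E\|E_a\widetilde P_a\|_F^2\le Ks\nu/M^2$, and Markov's
inequality for $(\sum_a\|E_a\widetilde P_a\|_F)^2$ gives the first term of
\eqref{eq:band}.

The same argument gives $\|\widetilde P_a-P_a\|_F\le\sqrt{2K}\eta/\Delta_*$ on
$\mathcal B$. If $\delta\ge\Delta_*/3$, it follows that
$\|\Theta\|_F\le6\sqrt{2K}\eta\delta/\Delta_*^2$, which suffices. Otherwise consider
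$A=\Sigma_1+u(\Sigma_2-\Sigma_1)+vE_0$ for $(u,v)\in[0,1]^2$. Its gap is at least
$\Delta(u)=\Delta_*-2\delta\min(u,1-u)$, and
$\Theta=\iint\partial_u\partial_v\cP(A)\,du\,dv$. For $c$ in the gap,
\[
\cP(A)=\tfrac12I+\frac1{2\pi}\,\mathrm{p.v.}\!\int_\R(A-c+it)^{-1}dt .
\]
Differentiating twice and taking $c$ at the midpoint of the gap yields
\[
\|\partial_u\partial_v\cP(A)\|\le\frac{\eta\delta}\pi
\int_\R\bigl(\Delta(u)^2/4+t^2\bigr)^{-3/2}dt=\frac{8\eta\delta}{\pi\Delta(u)^2}.
\]
Locally $\cP(A)=UU^\top$ for a smooth $N\times K$ matrix $U$, so this derivative
has rank at most $4K$. Finally
$\int_0^1\Delta(u)^{-2}du=[\Delta_*(\Delta_*-\delta)]^{-1}\le3/(2\Delta_*^2)$, and
therefore $\|\Theta\|_F\le(24/\pi)\sqrt K\eta\delta/\Delta_*^2$.
\end{proof}

For identically distributed data,
$\nu/M=\|\E(S_a-\Sigma_a)^2\|\le\E\|S_a-\Sigma_a\|^2$, so $\sqrt{\nu/M}$ is at most
the root-mean-square budget. In general
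$\delta\le\phi\max_k\|\E r_kr_k^\top\|$. Relative to \eqref{eq:koman}, the two terms
of \eqref{eq:band} therefore gain factors of order $\sqrt\phi$ and $\phi$.
Remark~\ref{rem:sharp} shows that $\sqrt\phi$ cannot be improved.

\section{Calibrated inference in every dimension}\label{sec:inference}

\subsection{The null law for overlapping windows}

Distributional results for a single sample projector go back to \citet{Anderson}.
Their dimension-free versions \citep{KLb,NSU,JW} and the principal-angle formulas of
\citet{DLH} concern the regime in which that projector is consistent. For
$N\asymp M$ and a flat bulk, \citet{Paul} and \citet{BDWW} describe the fluctuations
of spiked eigenvectors of one sample. The two-sample tests of \citet{SF},
\citet{FLXZ} and \citet{XWF} are built for independent samples.

For dependent samples the closest results are of a different kind. Extending
\citet{BBP}, \citet{RTB} compute the mean overlaps of bulk eigenvectors for
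intersecting windows. \citet{PR} compute mean overlaps, including those of
outliers, for correlated spiked Wigner matrices. \citet{DP} obtain fluctuations of
spiked eigenvalues along nested samples. None of these gives the distribution of
$\hD$, for which the only result we know is the fixed-$N$ law of \citet{Koman}.

Let the $r_k$ be i.i.d.\ $N(0,\Sigma)$, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_N$. For $i\le K<j$ define
\[
w_{ij}=\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\qquad
\gamma_{p,i}=\frac1M\sum_{j>K}\Bigl(\frac{\lambda_j}{\lambda_i-\lambda_j}\Bigr)^p,\qquad
\beta_i=\frac1M\sum_{j>K}w_{ij}=\gamma_{1,i}+\gamma_{2,i}.
\]
We fix $K$ and $\epsilon\in(0,1)$, let $M\to\infty$, and allow $N$, $s$ and $\Sigma$
to depend on $M$ in any way subject to
\begin{equation}\label{eq:A}
0<\lambda_{K+1}\le(1-\epsilon)\lambda_K,\qquad
\frac{1-\gamma_{2,K}}{1+\gamma_{1,K}}\ge\epsilon .
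\end{equation}
The top $K$ eigenvalues may be tied or of different orders of magnitude. For fixed
spikes over a unit bulk with $N/M\to y$, condition \eqref{eq:A} eventually holds for
some $\epsilon$ exactly when $\lambda_K>1+\sqrt y$. This is the whole range in which
the $K$th sample eigenvector is informative \citep{Paul}.

The location of the law is given by
\begin{gather}
\omega_i=\frac{(1+\rho\gamma_{1,i})(1-\gamma_{2,i})}{(1+\gamma_{1,i})(1-\rho\gamma_{2,i})},\qquad
m_i=\frac{1+\omega_i}{2(1+\gamma_{1,i})(1-\rho\gamma_{2,i})},\label{eq:m}\\
\mu=2\sum_{i\le K}(1-\omega_i^2)=4\phi\sum_{i\le K}m_i\beta_i
\asymp\frac{s}{M^2}\sum_{j>K}\frac{\lambda_j}{\lambda_K}.\notag
\end{gather}
Its shape involves independent standard normal variables $Z_{kj}$ through
\[
L_i=\frac2{M^2}\sum_{j>K}w_{ij}\Bigl(\sum_k\bigl(\pi_2(k)-\pi_1(k)\bigr)Z_{ki}Z_{kj}\Bigr)^2,
\qquad R_{a,i}=\frac1M\sum_{k\in I_a}Z_{ki}^2 .
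\]
The first-order law of \citet{Koman} for $\hD^2$ is that of $\sum_iL_i$.

\begin{theorem}[Null law in every dimension and at every stride]\label{thm:law}
Assume \eqref{eq:A}.
\begin{enumerate}[(i)]
\item \textbf{(Small movement.)} If $\mu\to0$, and in particular if $s=o(M)$, then
\[
\sup_{u\in\R}\bigl|\PP(\hD^2\le u)-\PP(\cL\le u)\bigr|\to0,\qquad
\cL=\sum_{i\le K}\frac{m_iL_i}{R_{1,i}R_{2,i}} .
\]
\item \textbf{(Movement of order one.)} If $\liminf\mu>0$, then
\[
\frac{\sqrt M\,(\hD^2-\mu)}{\bigl(32\sum_{i\le K}\omega_i^4v_i\bigr)^{1/2}}\to_dN(0,1),
\]
with $v_i$ given by \eqref{eq:v}. The denominator is bounded away from $0$ and $\infty$.
\end{enumerate}
\end{theorem}

Every sequence of parameters has a subsequence of one of these two types. To define
$v_i$, drop the index $i$. For indices in $\{1,2\}$ let $\rho_{ab}$, $\rho_{abc}$ and
$\rho_{abcd}$ equal $1$ if all the indices agree and $\rho$ otherwise. Set
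\begin{gather*}
\psi=\frac{\phi\beta}{(1+\gamma_1)(1+\rho\gamma_1)}
+\frac{2\phi(\gamma_2+\gamma_3)}{(1-\gamma_2)(1-\rho\gamma_2)},\\
f_{12}=f_{21}=\frac\beta{1+\rho\gamma_1},\qquad f_{11}=f_{22}=\rho f_{12}-\psi,\\
e_{ab}=1-\rho_{ab}f_{ab},\qquad g_{ab}=e_{ab}\gamma_2+\gamma_3,\qquad
o_{ab}=(1-\rho_{ab}\gamma_2)^{-1}.
\end{gather*}
Then
\begin{multline}\label{eq:v}
v=\frac14\sum_{a,b,c,d=1}^2(-1)^{a+b+c+d}\,o_{ac}o_{bd}\Bigl\{
\rho_{abcd}f_{ab}f_{cd}+\rho_{ac}\rho_{bd}(e_{ab}g_{cd}+e_{cd}\gamma_3+\gamma_4)\\
+2o_{bc}\begin{pmatrix}\rho_{ac}g_{ab}\\ \rho_{abc}f_{ab}\end{pmatrix}^{\!\top}
\begin{pmatrix}\rho_{bc}&1\\1&\gamma_2\end{pmatrix}
\begin{pmatrix}\rho_{bd}g_{cd}\\ \rho_{bcd}f_{cd}\end{pmatrix}\Bigr\}.
\end{multline}

\noindent\textit{Proof.} Appendices~\ref{app:conv}--\ref{app:var} (the eigenspace
as a graph; an expansion in the factor scores with the bulk held fixed; a path
formula for the variance).

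For fixed $N$ and $\Sigma$ we have $m_i\to1$ and $R_{a,i}\to_p1$, and part~(i)
reduces to the first-order law. As a check on \eqref{eq:v}, for $s=M$ and a flat
bulk its terms with $a=b=c=d$ reproduce the Gaussian one-sample variance in
Theorem~2.5 of \citet{BDWW}.

\begin{remark}[Sharpness of the band]\label{rem:sharp}
Take $\Sigma=\diag(\lambda I_K,I_{N-K})$ and $N/M\to y\in(0,\infty)$, with $\lambda$
fixed and large enough that Theorem~\ref{thm:band} applies with
$\PP(\mathcal B)\to1$. Then $D=\delta=0$ and $\nu=\lambda(\lambda+\tr\Sigma)$, so
\eqref{eq:band} has order $\sqrt{s/M}$. By Theorem~\ref{thm:law}, $\hD$ has the same
order at every stride. The band \eqref{eq:koman} stays bounded away from zero.
\end{remark}

\begin{remark}[Intermediate overlap]
The factors $R_{a,i}$ matter even when the sample projector is consistent. Let
$K=1$ with a unit bulk, $N/M\to y\in(0,\infty)$, $\lambda_1\gg\sqrt M$ and
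$s\to\infty$. To leading order $\log L_1$ has variance $1/s+2/N$, whereas $\log\cL$
has variance $1/s+2/N+4\rho/M$. The ratio is $1+4\phi(1-\phi)y/(y+2\phi)$. Here the
first-order law is correct at both ends of the overlap range and too narrow in
between, which is the pattern that \citet{Koman} reports from simulation.
\end{remark}

\subsection{Plug-in calibration in high dimensions}

\citet{Koman} calibrates $\hD$ in two ways. The analytic test inserts sample
eigenvalues into $\sum_iL_i$. The parametric bootstrap recomputes $\hD$ on paths
drawn from $N(0,C_2)$. Both fail in the proportional regime. \citet{EKP} found a
related failure of the nonparametric bootstrap for eigenvalues.

\begin{proposition}[Inconsistency of the uncorrected calibrations]\label{prop:boot}
Let $\Sigma=\diag(\lambda_1,\dots,\lambda_K,1,\dots,1)$ with fixed spikes,
$N/M\to y\in(0,\infty)$, $\lambda_K>1+\sqrt y$ and $s\to\infty$. At any nominal level
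in $(0,1)$, the size of each of the following tests tends to zero:
\begin{enumerate}[(i)]
\item the analytic test with sample eigenvalues;
\item the bootstrap with $C_2=S_2$, provided $\lambda_K$ exceeds a constant that
depends only on $y$;
\item the bootstrap with any $C_2$ whose $i$th eigenvalue converges in probability to
a limit in $(1+\sqrt y,\lambda_i)$ for $i\le K$, and whose other eigenvalues are
$1+o_p(1)$ uniformly.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:plug} (each calibration overstates $\mu$
by a constant factor). Case~(iii) includes the Frobenius-optimal shrinker of
\citet{DGJ} when the spikes are large enough.

The analytic test can be repaired at negligible cost. Let $\widehat w_{ij}$,
$\widehat\gamma_{1,i}$, $\widehat\beta_i$ and $\widehat L_i$ be obtained by inserting
the eigenvalues of $S_2$ into the definitions above, with the $Z_{kj}$ independent of
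the data. The direct plug-in for $\gamma_{2,i}$ is biased, and we use instead
\[
\widehat\gamma_{2,i}=1-\frac{(1+\widehat\gamma_{1,i})^2}{1+\widehat\gamma_{1,i}+\widehat\beta_i}.
\]
Let $\widehat m_i$ be \eqref{eq:m} evaluated at $\widehat\gamma_{1,i}$ and
$\widehat\gamma_{2,i}$.

\begin{proposition}[Corrected analytic test]\label{prop:test}
Assume \eqref{eq:A} and $s=o(M)$. Let $\widehat q_{1-\alpha}$ be the
$(1-\alpha)$-quantile, given the data, of
\[
\widehat\cL=\sum_{i\le K}\widehat m_i\,
\frac{1-\widehat\gamma_{2,i}}{1+\widehat\gamma_{1,i}}\,\widehat L_i .
\]
Then $\PP(\hD^2>\widehat q_{1-\alpha})\to\alpha$ for every $\alpha\in(0,1)$.
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:plug}. For daily monitoring the
correction amounts to dividing the $i$th component of the plug-in null by
$(1+\widehat\gamma_{1,i})^2$, up to a relative error $O(1/M)$.

\section{Discussion}\label{sec:discussion}

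The noise in the movement between two windows is governed by the observations they
do not share, even when each estimated eigenspace is far from its target. The shared
observations still affect the constants. They enter through $\gamma_{1,i}$ and
$\gamma_{2,i}$, which vanish in the fixed-dimension limit and can be estimated from
one sample spectrum.

\paragraph{Limitations and open problems.}
Theorem~\ref{thm:band} assumes independent observations and a budget for the sample
covariance, neither of which \eqref{eq:koman} or Proposition~\ref{prop:worst}
requires. Theorem~\ref{thm:law} assumes Gaussian data and a fixed $K$. Its extensions
to elliptical data, to critical spikes and to alternatives are open. For $s\asymp M$
the error in estimating $\mu$ can be as large as the fluctuation of $\hD^2$, and
Proposition~\ref{prop:test} does not cover that case. A permutation test of the
i.i.d.\ hypothesis is exact there, at the price of new eigendecompositions for every
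draw.

\appendix
\section{Proofs}\label{app}

\subsection{Conventions and preliminary estimates}\label{app:conv}

Implicit constants depend only on $K$ and $\epsilon$. It suffices to argue along
subsequences. Work in the eigenbasis of $\Sigma$, scale so that $\lambda_K=1$, and
write $\Sigma=\diag(\Lambda,B)$ with $\Lambda$ of size $K$. The matrix with rows
$r_k^\top/\sqrt M$ is $[\Xi\Lambda^{1/2},Y]$, where the columns $\xi_i$ of $\Xi$ are
independent $N(0,I/M)$ vectors, independent of $Y$. As in \citet{Paul}, we often
condition on $Y$. Put
\[
\Pi_a=\diag(\pi_a),\quad \Pi_0=\Pi_1\Pi_2,\quad J=\Pi_2-\Pi_1,\quad
W=YY^\top,\quad W_a=\Pi_aW\Pi_a,
\]
with the convention $W_a^0=\Pi_a$. Write $\tau=M^{-1}\tr$ for matrices of any size, and
\[
\bb=\tau(B)\lesssim1,\qquad \varsigma=M^{-2}\bigl(\sqrt s\,\tr B+s\|B\|_F\bigr).
\]
Then $\mu\asymp\phi\bb$, and $\varsigma$ will be the scale of the fluctuations. From
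its definition and a second-moment computation,
\begin{equation}\label{eq:scale}
\varsigma\ge\bb\sqrt{\phi/M},\qquad
\varsigma^2\ge s^{3/2}\bb\|B\|/M^3,\qquad \|JWJ\|_F=O_p(M\varsigma).
\end{equation}
If $U$ depends only on $Y$, then
\begin{equation}\label{eq:quad}
\E\bigl[\|\Xi^\top U\Xi-\tau(U)I\|_F^2\mid Y\bigr]\lesssim\|U\|_F^2/M^2,\qquad
\E\bigl[\|U\Xi\|_F^2\mid Y\bigr]\lesssim\|U\|_F^2/M .
\end{equation}
We also use the Gaussian Poincar\'e inequality
$\operatorname{Var}\varphi(Y)\le M^{-1}\|B\|\,\E\|\nabla\varphi\|_F^2$, and the bound
\begin{equation}\label{eq:KL}
\E\|Y^\top\Pi_aY-\tau(\Pi_a)B\|\lesssim\sqrt{\|B\|\bb}+\bb\qquad(a=0,1,2)
\end{equation}
of \citet{KLa}.

\emph{The spectral parameter.} For $0\le\theta<1/\|B\|$ define
\[
T=(I-\theta B)^{-1},\quad \diag(t_j)=\theta BT,\quad
\gamma_p=\frac1M\sum_jt_j^p,\quad z=1+\gamma_1,\quad x=\theta/z .
\]
The quantities with index $i$ in Section~\ref{sec:inference} are the values at
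$\theta_i=1/\lambda_i\in(0,1]$ of the corresponding functions of $\theta$. Since
$\theta t_j'=t_j(1+t_j)$, we have $x'=(1-\gamma_2)/z^2$ and
$\psi=-\theta(\log\omega)'$. Choose $\epsilon'>0$, depending only on $\epsilon$, so
that $\theta\|B\|\le1-\epsilon/2$ and $\gamma_2\le1-\epsilon/2$ on
$[0,1+4\epsilon']$. On this interval $z\asymp1$ and $x'\asymp1$.

\emph{The bulk norm.} We claim that $\E\|\Pi_aY\|\le x(\theta)^{-1/2}$ for
$0<\theta<1/\|B\|$. This is the comparison argument of \citet{Gordon}. For unit
vectors $u,v$ and $w=B^{1/2}v$, consider the processes $u^\top Gw+\zeta\|w\|$ and
$\|w\|g^\top u+h^\top w$, where $G,\zeta,g,h$ have independent standard normal
entries and $u\in\R^M$. Their variances agree, and their covariances differ by
$(1-u^\top u')(\|w\|\|w'\|-w^\top w')\ge0$. The inequalities of Jensen, Slepian and
Cauchy--Schwarz give
\[
\sqrt M\,\E\|\Pi_aY\|\le\E\max_v\bigl(\|g\|\|w\|+h^\top w\bigr)
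\le\theta^{-1/2}\,\E\bigl(\|g\|^2+\theta h^\top BTh\bigr)^{1/2}\le\sqrt{M/x}.
\]
Let $\chi\in[0,1]$ be an $O(1)$-Lipschitz function of $\max_{a}\|\Pi_aY\|$ that equals
$1$ below $x(1+3\epsilon')^{-1/2}$ and $0$ above $x(1+2\epsilon')^{-1/2}$. The claim
at $\theta=1+4\epsilon'$ and Gaussian concentration give $\PP(\chi<1)\le2e^{-cM}$.
From now on we work on $\{\chi>0\}$, where $\|W_a\|\le z_*:=1/x(1+2\epsilon')$ and
$\|W\|\le2z_*$. The identity
$W_2^p-W_1^p=\sum_{l=0}^p(\Pi_2W)^lJ(W\Pi_1)^{p-l}$ gives
\begin{equation}\label{eq:tele}
\|W_2^p-W_1^p\|_F\lesssim(p+1)z_*^p\sqrt s,\qquad
\|Y^\top(W_2^p-W_1^p)\|_F\lesssim(p+1)z_*^p\|JY\|_F .
\end{equation}

\emph{Reduction of part (i).} Let $A^0=\theta JYT^2Y^\top J$. We may realize
$L_i=2\xi_i^\top A^0_i\xi_i$ and $R_{a,i}=\xi_i^\top\Pi_a\xi_i$. A variance
computation, together with \eqref{eq:scale} and \eqref{eq:quad}, gives
\begin{equation}\label{eq:A0}
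\tau(A^0_i)=2\phi\beta_i+O_p(\varsigma/\sqrt s),\qquad L_i=4\phi\beta_i+O_p(\varsigma).
\end{equation}
As $R_{a,i}=1+O_p(M^{-1/2})$, it follows that $\cL=\cL^\circ+o_p(\varsigma)$, where
\[
\cL^\circ=\sum_im_i\bigl[L_i-4\phi\beta_i(R_{1,i}+R_{2,i}-2)\bigr].
\]
Conditioning on everything except $\xi_K$ shows that
\[
\operatorname{Var}\cL^\circ\ge\frac{8m_K^2}{M^2}
\Bigl[2s(1+4\phi\rho)\beta_K^2+\frac{2s(2s+1)}{M^2}\sum_jw_{Kj}^2\Bigr]\gtrsim\varsigma^2 .
\]
A polynomial $Q$ of degree at most four in Gaussian variables satisfies
$\PP(|Q|\le t\|Q\|_{L^2})\lesssim t^{1/4}$ \citep{CW}. Hence
\begin{equation}\label{eq:anti}
\sup_u\PP(|\cL^\circ-u|\le t\varsigma)\lesssim t^{1/4}\qquad(t>0).
\end{equation}
For part~(i) it therefore suffices to couple $\hD^2$ with $\cL^\circ$ up to
$o_p(\varsigma)$. If $\phi\to0$, then $\cL^\circ=\sum_im_iL_i+o_p(\varsigma)$ by
\eqref{eq:scale}.

\subsection{Resolvent traces}

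For $0\le\theta\le1+\epsilon'$ and $a=0,1,2$ define the bounded matrices
\[
H_a=\Pi_a(z-\theta W_a)^{-1},\qquad F_a=Y^\top H_a,\qquad Q_a=(I-xY^\top\Pi_aY)^{-1}.
\]
They satisfy
\begin{equation}\label{eq:ident}
F_a=z^{-1}Q_aY^\top\Pi_a,\qquad Q_a=I+\theta F_aY,\qquad Q_a^2=Q_a+\theta zF_aF_a^\top .
\end{equation}
A prime on a matrix denotes evaluation at a second parameter $\theta'$. Put
\[
q_{ab}=\frac{\rho_{ab}\beta}{1-\rho_{ab}\gamma_2},\qquad
n_{ab}=1+q_{ab}=\frac{1+\rho_{ab}\gamma_1}{1-\rho_{ab}\gamma_2},\qquad
\text{so that}\quad\omega=n_{12}/n_{11}.
\]
The leading term in (b) below is a form of the two-resolvent formula of \citet{RTB}.
We need errors that scale with $\bb$ and $s$, and obtain them by integration by parts
and the Poincar\'e inequality, following the method of \citet{PS}.

\begin{lemma}[Traces]\label{lem:trace}
Let $\theta,\theta'\in[0,1+\epsilon']$ and a diagonal matrix $C$ with
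$\|C\|\lesssim1$ be deterministic. Let $a,b\in\{1,2\}$ and
$\varepsilon_M=(\bb+\sqrt{\bb\|B\|})/M$. Then
\begin{enumerate}[(a)]
\item $\tau(H_a)=1+O_p(1/M)$ and $\tau(F_aYC)=\tau(BTC)+O_p(\varepsilon_M)$;
\item $\displaystyle\tau(F_aF_b'^\top C)=
\frac{\rho_{ab}\,\tau(BTT'C)}{1-\rho_{ab}\theta\theta'\tau(B^2TT')}+O_p(\varepsilon_M)$;
\item $\theta M^{-1}\|F_2-F_1\|_F^2=2(n_{11}-n_{12})+O_p(s^{-1/4}\varsigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\E_\chi$ for $\E[\chi\,\cdot\,]$. Let $\dot Y$ be an independent copy of $Y$,
and let a dot denote the derivative in the direction $\dot Y$. Then
\[
\dot H_a=\theta(H_a\dot YF_a+F_a^\top\dot Y^\top H_a),\qquad
\dot F_a^\top=H_a\dot YQ_a+\theta F_a^\top\dot Y^\top F_a^\top .
\]
For each bounded matrix $\Phi(Y)$ used below, Gaussian integration by parts gives
\[
\E_\chi\tau(Y^\top\Phi)=\E_\chi\tau(\dot Y^\top\dot\Phi)+O(\bb/M),
\]
the error being $M^{-2}\E\tr(B\nabla\chi^\top\Phi)$. After averaging over $\dot Y$, a
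term $U\dot Y^\top V$ in $\dot\Phi$ contributes $M^{-1}\tau(UBV^\top)=O(\bb/M)$, and a
term $U\dot YV$ contributes $\tau(U)\tau(BV)$. In the latter, $U$ is a product of
matrices $H$ and $\Pi$. The Poincar\'e inequality gives
$\operatorname{Var}(\chi\tau(U))\lesssim M^{-2}$, and $|\tau(BV)|\lesssim\bb$, so the
expectation of the product factorizes up to $O(\bb/M)$.

Let $h=\E_\chi\tau(H_a)\ge0$ and $u(C)=\E_\chi\tau(F_aYC)$. The choice
$\Phi=F_a^\top C$ gives
\[
u(C)=h\bigl[\tau(BC)+\theta u(BC)\bigr]+O(\bb/M).
\]
Suppose that $\theta h\le1+4\epsilon'$. Replacing $C$ by $C(I-\theta hB)^{-1}$ yields
$u(C)=h\,\tau(BC(I-\theta hB)^{-1})+O(\bb/M)$. The identity $zh=\E\chi+\theta u(I)$
then becomes $zh=1+\gamma_1(\theta h)+O(1/M)$, which is
\[
(h-1)\Bigl[1-\frac1M\sum_jt_j(\theta)t_j(\theta h)\Bigr]=O(1/M).
\]
The bracket is at least $\epsilon/2$. So $h=1+O(1/M)$, and in fact
$\theta h\le1+2\epsilon'$ for large $M$. By continuity from $\theta=0$, the
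supposition holds on all of $[0,1+\epsilon']$. Consequently $u(C)$ and
$\E_\chi\tau(BQ_aC)$ both equal $\tau(BTC)+O(\bb/M)$. The rows of window $b$ are
exchangeable, and replacing $\chi$ by a cutoff on that window alone has exponentially
small effect. Hence also $\E_\chi\tau(\Pi_aH_b')=\rho_{ab}+O(1/M)$.

Next let $P(C)=\E_\chi\tau(F_aF_b'^\top C)$ and $p=\E_\chi\tau(H_aH_b')$. The choice
$\Phi=H_aF_b'^\top C$ gives $P(C)=\theta P(BC)+p\,\tau(BT'C)+O(\bb/M)$, and so
\[
P(C)=p\,\tau(BTT'C)+O(\bb/M).
\]
From $zH_a=\Pi_a+\theta F_a^\top Y^\top\Pi_a$ and the choice
$\Phi=\Pi_aH_b'F_a^\top$ we get
\[
zp=\rho_{ab}+\rho_{ab}\theta\theta'P(B)+\gamma_1p+O(1/M).
\]
Since $\theta\theta'\tau(B^2TT')\le1-\epsilon/2$, these two equations determine $p$ up
to $O(1/M)$. Thus the $\E_\chi$-means in (b) and (c) are as stated, up to $O(\bb/M)$.
Note that $\bb/M\le\varsigma/\sqrt s$.

It remains to bound the fluctuations. The map $Y\mapsto F_a$ has bounded derivative
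for the Frobenius norm, and $\|F_a\|_F\lesssim\|Y\|_F$. The gradients of
$\tau(F_aYC)$ and $\tau(F_aF_b'^\top C)$ therefore have norm $O(\|Y\|_F/M)$. After
multiplication by $\chi$, their variances are $O(\bb\|B\|/M^2)$. In (c) the gradient
has norm $O(\|F_2-F_1\|_F/M)=O(\|JY\|_F/M)$ by \eqref{eq:tele}. The variance is then
$O(s\bb\|B\|/M^3)=O(s^{-1/2}\varsigma^2)$ by \eqref{eq:scale}. The terms containing
$\nabla\chi$ contribute $O(\|B\|\bb^2e^{-cM})$ by the Cauchy--Schwarz inequality and
are absorbed.
\end{proof}

We shall use that $\varepsilon_M\lesssim\min(\sqrt\bb/M,\ \bb/\sqrt M)$, and that
$\varepsilon_M=o(\varsigma)$ when $\phi\asymp1$.

\subsection{The top eigenspace as a graph}

For $K\times K$ matrices $X$ with $\|X\|\le x(1+\epsilon')$ define
\[
\Phi_a(X)=\sum_{p\ge0}W_a^p\,\Xi X^p,\qquad \cG_a=\Xi^\top\Phi_a,\qquad
\cU_a=Y^\top\Phi_a,\qquad \bar\cG_a(X)=\sum_{p\ge0}\tau(W_a^p)X^p .
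\]
The series converge geometrically. The variable $\chi\tau(W_2^p-W_1^p)$ has mean zero
by time reversal, and standard deviation $O((p+1)z_*^p/M)$ by the Poincar\'e
inequality. Applying \eqref{eq:quad} and \eqref{eq:tele} term by term, we obtain in
the $C^2$ norm on this ball
\begin{equation}\label{eq:C2}
\begin{aligned}
\cG_a-\bar\cG_a&=O_p(M^{-1/2}),&\qquad \cG_2-\cG_1&=O_p(\sqrt{\phi/M}),\\
\cU_a&=O_p(\sqrt\bb),& \cU_2-\cU_1&=O_p(\sqrt{\phi\bb}).
\end{aligned}
\end{equation}
Let $X_0=\diag(x(\theta_i))$ and $\Gamma=\diag(z(\theta_i))$, so that
$\Gamma X_0=\Lambda^{-1}$. Column $i$ of $\cU_a(X_0)\Gamma^{-1}$ is
$F_a(\theta_i)\xi_i$. By Lemma~\ref{lem:trace}(a),
\begin{equation}\label{eq:Ea}
\cG_a(X_0)=(I+\cE_a)\Gamma,\qquad
(\cE_a)_{ji}=\xi_j^\top H_a(\theta_i)\xi_i-\mathbf 1_{\{i=j\}}=O_p(M^{-1/2}).
\end{equation}
Thus $\cV_a=\cU_a\cG_a^{-1}\Lambda^{-1/2}$ is defined on a neighborhood of $X_0$ of
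fixed radius, with probability tending to one.

\begin{lemma}[Graph representation]\label{lem:graph}
With probability tending to one, the equation $\cG_a(X)X=\Lambda^{-1}$ has a solution
$X_a$ such that
\[
X_a-X_0=O_p(M^{-1/2}),\qquad X_2-X_1=O_p(\sqrt{\phi/M}).
\]
The top $K$ eigenvalues of $S_a$ are the eigenvalues of $X_a^{-1}$, and the range of
$\widehat P_a$ is the column space of $\binom I{V_a}$, where $V_a=\cV_a(X_a)$.
\end{lemma}

\begin{proof}
The derivative of $\bar\cG_a(X)X$ at $X_0$ multiplies entry $(i,j)$ by the divided
difference of the scalar series $\sum_p\tau(W_a^p)x^{p+1}$ at
$x(\theta_i),x(\theta_j)$. This is at least $1$, also when $\theta_i=\theta_j$. By
\eqref{eq:C2}, the map $\cG_a(X)X$ therefore has a boundedly invertible derivative at
$X_0$ and a bounded second derivative. Its value at $X_0$ is
$\Lambda^{-1}+O_p(M^{-1/2})$, so the inverse function theorem gives $X_a$ and the first
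estimate. The second follows from
$\cG_1(X_2)X_2-\cG_1(X_1)X_1=(\cG_1-\cG_2)(X_2)X_2$.

Let $\mathcal R=[\Xi\Lambda^{1/2},Y]$, so that $S_a=\mathcal R^\top\Pi_a\mathcal R$.
At $X=X_a$,
\[
\Pi_a\mathcal R\mathcal R^\top\Phi_aX=\Pi_a\Xi\Lambda\cG_aX+W_a\Phi_aX
=\Pi_a\Xi+(\Phi_a-\Pi_a\Xi)=\Phi_a .
\]
Hence the columns of $\mathcal R^\top\Phi_a=\binom{\Lambda^{1/2}\cG_a}{\cU_a}$ span a
$K$-dimensional invariant subspace on which $S_a$ acts as $X_a^{-1}$. The eigenvalues
of $X_a^{-1}$ are therefore nonnegative, and they are at least
$1/\|X_a\|>\|W_a\|$. By interlacing, $\|W_a\|\ge\lambda_{K+1}(S_a)$.
\end{proof}

With $\cN_{ab}=I+V_a^\top V_b$ and $E=V_2-V_1$, the formulas
$\hD^2=2K-2\tr(\widehat P_1\widehat P_2)=2\|(I-\widehat P_1)\widehat P_2\|_F^2$ become
\begin{align}
\hD^2&=2K-2\tr(\cN_{11}^{-1}\cN_{12}\cN_{22}^{-1}\cN_{21})\label{eq:D1}\\
&=2\tr\bigl[\cN_{22}^{-1}(E^\top E-E^\top V_1\cN_{11}^{-1}V_1^\top E)\bigr].\label{eq:D2}
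\end{align}

\subsection[Short strides]{Short strides (Theorem~\ref{thm:law}(i) when $\phi\to0$)}

Let $V_a^0$ have columns $\sqrt{\theta_i}F_a(\theta_i)\xi_i$, and let
$E^0=V_2^0-V_1^0$. By \eqref{eq:C2} and Lemma~\ref{lem:graph},
$V_a-V_a^0=O_p(\sqrt{\bb/M})$. Moreover
\[
E\Lambda^{1/2}=(\cU_2-\cU_1)(X_2)\,\cG_2(X_2)^{-1}
+\bigl[\cU_1(X_2)\cG_2(X_2)^{-1}-\cU_1(X_1)\cG_1(X_1)^{-1}\bigr].
\]
The first term is $E^0\Lambda^{1/2}+O_p(\sqrt{\phi\bb/M})$ and the bracket is
$O_p(\sqrt{\phi\bb/M})$. So $E=E^0+O_p(\sqrt{\phi\bb/M})$, where
$E^0=O_p(\sqrt{\phi\bb})$. By \eqref{eq:quad}, \eqref{eq:tele} and
Lemma~\ref{lem:trace}(b),
\[
\cN_{aa}=\diag(n_{11}(\theta_i))+O_p(M^{-1/2}),\qquad
V_1^\top E=\diag\bigl((n_{12}-n_{11})(\theta_i)\bigr)+O_p(\sqrt{\phi\bb/M}),
\]
and $n_{11}-n_{12}=O(\phi\bb)$. Insert these estimates into \eqref{eq:D2}. All errors
are $O_p(\phi\bb/\sqrt M)=O_p(\sqrt\phi\,\varsigma)$. Using
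$2(1-\omega^2)=4(1-\omega)-2(1-\omega)^2$, we find
\begin{equation}\label{eq:short}
\hD^2-\mu=\sum_i\Bigl[\frac{2\theta}{n_{11}}\|(F_2-F_1)\xi_i\|^2-4(1-\omega)\Bigr]_{\theta=\theta_i}
+o_p(\varsigma).
\end{equation}

Fix $i$ and take $\theta=\theta_i$. Let $\iota_a$ select the $s$ unshared rows of
window $a$, put $Y_a=\iota_aY$, and let $\iota$ and $Y_*$ stack the two blocks. The
resolvent identity and \eqref{eq:ident} give
\begin{equation}\label{eq:wood}
F_a-F_0=Q_0Y_a^\top\,(z-\theta Y_aQ_0Y_a^\top)^{-1}(\iota_a+\theta Y_aF_0).
\end{equation}
Let $C$ be a bounded symmetric matrix that depends only on the shared rows. For a
unit vector $u$, Bernstein's inequality bounds $|u^\top Y_*CY_*^\top u-\tau(BC)|$ by
$O((\|B\|_F\sqrt t+t)/M)$ with probability at least $1-2e^{-t}$. A $1/4$-net of size
$9^{2s}$ then gives
\begin{equation}\label{eq:net}
\|Y_*CY_*^\top-\tau(BC)I\|=O_p(\sqrt\phi).
\end{equation}
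The differences $Q_1-Q_0$ and $F_1-F_0$ are bounded and have rank at most $s=o(M)$.
So Lemma~\ref{lem:trace} and \eqref{eq:ident} give, up to $o_p(1)$,
\[
\theta\tau(BQ_0)=\gamma_1,\qquad
\theta^2\tau(BF_0F_0^\top)=\frac{\gamma_2}{1-\gamma_2},\qquad
\theta\tau(BQ_0^2)=\frac\beta{1-\gamma_2}.
\]
By \eqref{eq:net}, the inverse in \eqref{eq:wood} is $I+o_p(1)$ in operator norm.
Since $\iota F_0^\top=0$, the vector $(\iota+\theta Y_*F_0)\xi_i$ is, given $Y$,
centered Gaussian with covariance $M^{-1}(1-\gamma_2)^{-1}(I+o_p(1))$. Therefore
\[
(F_2-F_1)\xi_i=(1-\gamma_2)^{-1/2}Q_0Y_*^\top\Omega\,\zeta_i ,
\]
where $\Omega=\Omega(Y)$ is symmetric with $\|\Omega-I\|=o_p(1)$, and the vectors
$\zeta_i\sim N(0,I_{2s}/M)$ are independent of one another and of $Y$. Define
\[
\widetilde A=(\theta/z)\,\Omega Y_*Q_0^2Y_*^\top\Omega,\qquad
A^*=\theta Y_*T^2Y_*^\top,\qquad L_i^*=2\zeta_i^\top A^*\zeta_i .
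\]
The bracket in \eqref{eq:short} equals $2\zeta_i^\top\widetilde A\zeta_i-4(1-\omega)$,
and $(L_i^*)_{i\le K}$ has the law of $(L_i)_{i\le K}$.

We claim that $\|\widetilde A-mA^*\|_F=o_p(M\varsigma)$. If $\bb\asymp1$, then by
\eqref{eq:net} both matrices equal $\beta z^{-1}(1-\gamma_2)^{-1}I_{2s}+o_p(1)$ in
operator norm, and $\sqrt s\lesssim M\varsigma$. If $\bb\to0$, then $z\to1$, $m\to1$,
and $\|Q_0-T\|=o_p(1)$ by \eqref{eq:KL}. The claim then follows from
$\|Y_*CY_*^\top\|_F\le\|C\|\,\|JWJ\|_F$ and \eqref{eq:scale}.

By the claim and the conditional variance of a Gaussian quadratic form, the bracket
in \eqref{eq:short} equals
\[
m(L_i^*-4\phi\beta)+\bigl[2\tau(\widetilde A)-4(1-\omega)\bigr]
-m\bigl[2\tau(A^*)-4\phi\beta\bigr]+o_p(\varsigma).
\]
Taking conditional means shows that
$\tau(\widetilde A)=\theta\|F_2-F_1\|_F^2/(Mn_{11})$, and $\tau(A^*)=\tau(A^0)$. If
$s\to\infty$, both square brackets are $o_p(\varsigma)$ by Lemma~\ref{lem:trace}(c) and
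\eqref{eq:A0}. If $s$ is bounded, their combination equals
$2\tau(\widetilde A-mA^*)-2(1-\omega)^2$. This is $o_p(\varsigma)$, because the matrices
have bounded size and $(1-\omega)^2=O(\bb^2/M^2)$. Summing over $i$ gives
$\hD^2=\sum_im_iL_i^*+o_p(\varsigma)$, as required.

\subsection[Long strides]{Long strides (Theorem~\ref{thm:law} when $\phi\asymp1$)}

Now $M\varsigma\asymp\sqrt M\bb+\|B\|_F$ and $\|W\|_F=O_p(M\varsigma)$. Let
$\Psi(X,X')=\cV_a(X)^\top\cV_b(X')$. Define $\bar\Psi$ by replacing every factor
$\Xi^\top U\Xi$ by $\tau(U)I$ in the series for $\cG_a$, $\cG_b$ and
$\cU_a^\top\cU_b$. By \eqref{eq:quad}, in the $C^2$ norm near $(X_0,X_0)$ we have
$\Psi-\bar\Psi=O_p(\varsigma)$ and $\bar\Psi=O_p(\bb)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
V_a^\top V_b=\Psi(X_0,X_0)+\mathrm d\bar\Psi(X_0,X_0)[X_a-X_0,X_b-X_0]+o_p(\varsigma).
\end{equation}
Since $\bar\Psi(X_0,X_0)$ is diagonal, the off-diagonal entries of $V_a^\top V_b$ are
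$O_p(\varsigma)$.

Consider entry $(i,i)$, with all functions evaluated at $\theta_i$. By \eqref{eq:Ea}
and Lemma~\ref{lem:trace}(b), the first term of \eqref{eq:taylor} contributes
\[
\theta\,\xi_i^\top F_a^\top F_b\xi_i-q_{ab}\,(\cE_a+\cE_b)_{ii}+o_p(\varsigma).
\]
The map $\bar\Psi$ commutes with conjugation by diagonal sign matrices, so only the
diagonal entries of the increments affect entry $(i,i)$ of the second term. At diagonal
arguments whose $i$th entries are $x(\theta)$ and $x(\theta')$,
\[
\bar\Psi_{ii}=\theta_i\,\frac{\tau(F_aF_b'^\top)}{\tau(H_a)\tau(H_b')},\qquad
\bigl(\bar\cG_a(X)X\bigr)_{ii}=\theta\,\tau(H_a).
\]
Lemma~\ref{lem:trace} approximates these two functions by
$\theta_ip_{ab}(\theta,\theta')$ and $\theta$, with errors $o_p(\bb)$ and $o_p(1)$. Here
$p_{ab}$ is the fraction in part~(b) with $C=I$. The second derivatives are $O_p(\bb)$
and $O_p(1)$, so finite differences show that the first derivatives obey the same
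approximations. The equation for $X_a$ and \eqref{eq:Ea} now give
\[
(X_a-X_0)_{ii}=-\theta_i\,x'(\theta_i)\,(\cE_a)_{ii}+o_p(M^{-1/2}).
\]
The second term of \eqref{eq:taylor} therefore contributes
$-\theta^2\partial_1p_{ab}(\theta,\theta)(\cE_a+\cE_b)_{ii}+o_p(\varsigma)$. Since
$p_{ab}$ is symmetric and $q_{ab}=\theta p_{ab}(\theta,\theta)$, we conclude that
\[
(\cN_{ab})_{ii}=1+\theta\,\xi_i^\top F_a^\top F_b\xi_i
-\tfrac12(q_{ab}+\theta q_{ab}')(\cE_a+\cE_b)_{ii}+o_p(\varsigma).
\]
In particular $\cN_{ab}=\diag(n_{ab}(\theta_i))+O_p(\varsigma)$. Linearize
\eqref{eq:D1} at these diagonal matrices, where only diagonal increments contribute.
With $\varepsilon_M=o(\varsigma)$ we obtain
\begin{equation}\label{eq:long}
\hD^2-\mu=-4\sum_i\omega_i^2\bigl(\xi_i^\top A_i\xi_i-\tau(A_i)\bigr)+o_p(\varsigma),
\end{equation}
where $A_i$ is the value at $\theta_i$ of the symmetric matrix
\begin{gather*}
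A=-\frac12\sum_{a,b=1}^2(-1)^{a+b}\frac{\theta H_aWH_b}{n_{ab}}+\kappa(H_1+H_2),\\
2\kappa=\frac{q_{11}+\theta q_{11}'}{n_{11}}-\frac{q_{12}+\theta q_{12}'}{n_{12}}
=\psi+\frac1{n_{12}}-\frac1{n_{11}}.
\end{gather*}

Suppose that $\bb\to0$. Then $z$, $n_{ab}$, $\omega$ and $m$ tend to $1$, and
\[
\kappa=\phi\beta+O(\bb^2+\tau(B^2)),\qquad \|H_a-\Pi_a\|_F=O_p(M\varsigma),\qquad
\|Q_a-T\|=o_p(1),
\]
the last by \eqref{eq:KL}. By \eqref{eq:ident} and $\|YCY^\top\|_F\le\|C\|\|W\|_F$,
\[
\bigl\|A+\tfrac12A^0-\phi\beta(\Pi_1+\Pi_2)\bigr\|_F=o_p(M\varsigma).
\]
With \eqref{eq:quad} and \eqref{eq:A0}, equation \eqref{eq:long} becomes
$\hD^2=\cL^\circ+o_p(\varsigma)$. This completes part~(i).

In part~(ii), $\phi\asymp\bb\asymp1$ and $\varsigma\asymp M^{-1/2}$. Given $Y$, the
main term of \eqref{eq:long} is a sum of independent centered $\chi^2_1$ variables with
weights $O(1/M)$ and total variance $32M^{-1}\sum_i\omega_i^4\tau(A_i^2)$. We have
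$\omega_i\ge\epsilon$ and $\psi_K\gtrsim\phi\bb$. Lyapunov's theorem and the next lemma
therefore give part~(ii).

\subsection[The variance]{The variance (Theorem~\ref{thm:law}(ii))}\label{app:var}

\begin{lemma}[Path formula]
For $0\le\theta\le1$ we have $\tau(A^2)=v+o_p(1)$ and $\psi^2/2\le v\lesssim1$.
\end{lemma}

\begin{proof}
We use the Fock-space description of Gaussian moments from free probability
\citep{Shl}. Consider words whose letters alternate between dates $k$ and bulk
coordinates $j$ and that end in a date. Give each letter mass $1/M$. Let $\mathcal H$
and $\mathcal H'$ be the $L^2$ spaces of such words that begin with a date and with a
coordinate, respectively. Define $\mathbf G:\mathcal H'\to\mathcal H$ by
\[
(\mathbf Gf)(k_0j_1k_1\cdots)=f(j_1k_1\cdots)+\frac1M\sum_jf(jk_0j_1k_1\cdots),
\]
where the first term is absent for a one-letter word. Let $\Pi_a$ and $B$ act on the
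first letter, put $\mathbf W=\mathbf GB\mathbf G^*$, and let $\mathbf 1$ be the
indicator of the one-letter words.

Fix a monomial in $W,\Pi_1,\Pi_2$ and expand its expected normalized trace by Wick's
formula. Each pairing contributes a product of bounded factors, of the form
$\tau(B^p)$ or $\tau$ of a product of projections, times a power of $1/M$. The power is
zero exactly for the non-crossing pairings. Since $\mathbf G$ is the sum of a creation
and an annihilation operator, the non-crossing pairings add up to
$\langle\mathbf 1,\cdot\,\mathbf 1\rangle$ of the same monomial in
$\mathbf W,\Pi_1,\Pi_2$. The variance of the trace is $O(M^{-2})$ by the Poincar\'e
inequality. For $\theta_*=1+4\epsilon'$, two applications of the Cauchy--Schwarz
inequality give
\[
\|\Pi_a\mathbf GB^{1/2}f\|\le\|B^{1/2}f\|
+\gamma_1(\theta_*)^{1/2}\|(\theta_*^{-1}-B)^{1/2}f\|\le x(\theta_*)^{-1/2}\|f\| .
\]
So the series for $H_a$ converges geometrically in both models. It follows that
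$\tau(A^2)=\|\mathbf A\mathbf 1\|^2+o_p(1)$, where bold letters denote the operators
built from $\mathbf W$.

We now compute $\mathbf A\mathbf 1$. Let a function $u$ on words stand for the element
$u\prod_lt_{j_l}$ of $\mathcal H$, and write a word with more than one letter as
$kj\sw$. Since $\theta B_{jj}=t_j/(1+t_j)$, the definition of $\mathbf W$ reads
\[
(\theta\mathbf Wu)(kj\sw)=u^\sharp(j\sw)+\frac1M\sum_{j'}t_{j'}u^\sharp(j'kj\sw),\qquad
u^\sharp(j\sw)=\frac{u(\sw)+t_jM^{-1}\sum_ku(kj\sw)}{1+t_j},
\]
again without the first term for a one-letter word. Let $h_b$ be the indicator that all
dates of a word lie in $I_b$. Then $h_b^\sharp(j\sw)=h_b(\sw)$, so
\[
(\theta\mathbf Wh_b)(k)=\gamma_1\pi_b(k),\qquad
(\theta\mathbf Wh_b)(kj\sw)=\bigl(1+\gamma_1\pi_b(k)\bigr)h_b(\sw).
\]
Thus $(z-\theta\Pi_b\mathbf W)h_b=\Pi_b\mathbf 1$, that is, $\mathbf H_b\mathbf 1=h_b$.
For a real number $f$ and $e=1-\rho_{ab}f$ define $u$ recursively by
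\begin{equation}\label{eq:rec}
u(k)=f\pi_a(k)\pi_b(k),\qquad
u(kj\sw)=\pi_a(k)\bigl[u(\sw)+(e+t_j+f\pi_b(k))h_b(\sw)\bigr].
\end{equation}
Both $h_b$ and $u$ belong to $\mathcal H$ because $\gamma_2<1$. Here
$u^\sharp(j\sw)=u(\sw)+t_jh_b(\sw)$. Hence $(z-\theta\Pi_a\mathbf W)u$ takes the values
\[
(f-\gamma_2)\pi_a(k)\pi_b(k)\ \text{ at }k,\qquad
\pi_a(k)\bigl(e+(f-\gamma_2)\pi_b(k)\bigr)h_b(\sw)\ \text{ at }kj\sw .
\]
For $f=\beta/(1+\rho_{ab}\gamma_1)$ we have $e=1/n_{ab}$ and $f-\gamma_2=e\gamma_1$.
These values are then those of $e\,\theta\Pi_a\mathbf Wh_b$, and so
$u=\theta\mathbf H_a\mathbf W\mathbf H_b\mathbf 1/n_{ab}$. When $a=b$, lowering $f$ by
$2\kappa$ subtracts $2\kappa h_a$ from $u$, and $\beta/(1+\gamma_1)-2\kappa=f_{11}$.
Consequently, if $u_{ab}$ denotes \eqref{eq:rec} with $f=f_{ab}$,
\[
\mathbf A\mathbf 1=-\frac12\sum_{a,b}(-1)^{a+b}u_{ab}.
\]

To compute inner products, separate the one-letter words, apply \eqref{eq:rec} to the
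others, and sum over their first two letters. This gives successively
\[
\langle h_b,h_d\rangle=\rho_{bd}o_{bd},\qquad
\langle u_{ab},h_d\rangle=o_{ad}o_{bd}(\rho_{abd}f_{ab}+\rho_{ad}\rho_{bd}g_{ab}),
\]
and
\begin{align*}
o_{ac}^{-1}\langle u_{ab},u_{cd}\rangle
={}&o_{bd}\rho_{abcd}f_{ab}f_{cd}
+\langle u_{ab},h_d\rangle(\rho_{ac}g_{cd}+\gamma_2\rho_{acd}f_{cd})\\
&+\langle u_{cd},h_b\rangle(\rho_{ac}g_{ab}+\gamma_2\rho_{abc}f_{ab})\\
&+\rho_{bd}o_{bd}\bigl[\rho_{ac}(e_{ab}g_{cd}+e_{cd}\gamma_3+\gamma_4)
+\rho_{abc}f_{ab}g_{cd}+\rho_{acd}f_{cd}g_{ab}\bigr].
\end{align*}
The second line and the term $\rho_{bd}o_{bd}\rho_{abc}f_{ab}g_{cd}$ add up to
$o_{bd}o_{bc}$ times the bilinear form in \eqref{eq:v}. Their mirror images under
$(a,b)\leftrightarrow(c,d)$ contribute the same amount after summation. Hence
$\|\mathbf A\mathbf 1\|^2=v$. Finally
$\langle\mathbf 1,\mathbf A\mathbf 1\rangle=\rho f_{12}-f_{11}=\psi$ and
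$\|\mathbf 1\|^2\le2$, so $v\ge\psi^2/2$. The upper bound holds because
$\|\mathbf A\|\lesssim1$.
\end{proof}

\subsection[Plug-in calibration]{Plug-in calibration (Propositions~\ref{prop:boot} and~\ref{prop:test})}\label{app:plug}

We first identify what the plug-in quantities estimate. Let $\widehat\lambda_j$ be the
eigenvalues of $S_2$, and let $\ell_j$ be those of its lower block $Y^\top\Pi_2Y$. By
interlacing, $\ell_j\ge\widehat\lambda_{K+j}$. On the graph of $V_2$ the matrix $S_2$
acts as its upper left block plus $\Lambda^{1/2}\Xi^\top\Pi_2YV_2$. Comparing traces
gives
\[
\sum_j|\ell_j-\widehat\lambda_{K+j}|
=\tr\bigl(\Xi^\top\Pi_2Y\,\cU_2(X_2)\cG_2(X_2)^{-1}\bigr)=O_p(\bb).
\]
The eigenvalues of $X_2$ are real and $X_0$ is diagonal, so Lemma~\ref{lem:graph} and
Gershgorin's theorem give $1/\widehat\lambda_i=x(\theta_i)+O_p(M^{-1/2})$ for $i\le K$.
Up to $O_p(\bb/\sqrt M)$ we therefore have $\widehat\gamma_{1,i}=\tau(Q_2-I)$ and
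$\widehat\beta_i=\tau(Q_2^2-Q_2)$ at $\theta_i$. By \eqref{eq:ident} and
Lemma~\ref{lem:trace},
\begin{equation}\label{eq:est}
\widehat\gamma_{p,i}=\gamma_{p,i}+O_p(\bb/\sqrt M)\quad(p=1,2),\qquad
\widehat\beta_i=\frac{1+\gamma_{1,i}}{1-\gamma_{2,i}}\,\beta_i+O_p(\bb/\sqrt M).
\end{equation}
The case $p=2$ follows from the other two estimates and the definition of
$\widehat\gamma_{2,i}$.

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
Here $\bb\asymp1$, $\mu\asymp\phi$ and $\varsigma/\mu=O(s^{-1/2})$, so
$\hD^2/\mu\to_p1$ by Theorem~\ref{thm:law}. It suffices to show that each threshold for
$\hD^2$ exceeds $(1+c)\mu$ with probability tending to one, for some $c>0$.

In case~(i), the plug-in law concentrates at $4\phi\sum_i\widehat\beta_i$ by
\eqref{eq:A0} applied to the sample spectrum. By \eqref{eq:m} and \eqref{eq:est},
$\widehat\beta_i\ge(1+\gamma_{1,i})^2m_i\beta_i-o_p(1)$, which proves the claim.

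For the bootstrap, write $\gamma_{p,i}^*$ and $\mu^*$ for the quantities attached to
the population $C_2$. In case~(ii), \eqref{eq:est} gives, up to $o_p(1)$,
\[
\gamma^*_{1,i}=\gamma_{1,i},\qquad
\gamma^*_{2,i}=\widehat\beta_i-\widehat\gamma_{1,i}
=\frac{\gamma_{2,i}+2\gamma_{1,i}\gamma_{2,i}+\gamma_{1,i}^2}{1-\gamma_{2,i}} .
\]
The last expression has a limit below $1$ when $\lambda_K$ is large. In case~(iii),
$\gamma^*_{p,i}\to_py/(\lambda_i^*-1)^p$, where $\lambda_i^*\in(1+\sqrt y,\lambda_i)$ is
the limit of the $i$th eigenvalue. In both cases $C_2$ satisfies \eqref{eq:A} for some
$\epsilon$ with probability tending to one. Theorem~\ref{thm:law}, applied conditionally
along subsequences, shows that the threshold is $\mu^*(1+o_p(1))$. In both cases the
limit of $\gamma^*_{1,i}$ is at least that of $\gamma_{1,i}$, and the limit of
$\gamma^*_{2,i}$ strictly exceeds that of $\gamma_{2,i}$. Since
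\[
-\phi\le\frac{\partial\log\omega}{\partial\gamma_1}\le0,\qquad
\frac{\partial\log\omega}{\partial\gamma_2}=-\frac\phi{(1-\gamma_2)(1-\rho\gamma_2)}\le-\phi,
\]
we get $\mu^*-\mu\ge c\phi$ with probability tending to one, for some $c>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Let $d_{ij}$ be the difference between the weights of $\widehat\cL$ and of
$\sum_im_iL_i$,
\[
d_{ij}=\widehat m_i\frac{1-\widehat\gamma_{2,i}}{1+\widehat\gamma_{1,i}}\widehat w_{ij}-m_iw_{ij}.
\]
By the definition of $\widehat\gamma_{2,i}$ and \eqref{eq:est},
\[
\sum_jd_{ij}=M\bigl[\widehat m_i(\widehat\gamma_{1,i}+\widehat\gamma_{2,i})-m_i\beta_i\bigr]
=O_p(\bb\sqrt M).
\]
The factors multiplying $\widehat w_{ij}$ and $w_{ij}$ are both $1+O_p(\bb)$, and
$1/\widehat\lambda_i-\theta_i=O_p(\bb+M^{-1/2})$. The Hoffman--Wielandt inequality
gives $\sum_j(\ell_j-\lambda_{K+j})^2\le\|Y^\top\Pi_2Y-B\|_F^2=O_p(M\bb^2)$. The weights
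$w_{ij}$ and $\widehat w_{ij}$ are values of the same Lipschitz function at
$\lambda_j/\lambda_i$ and $\widehat\lambda_j/\widehat\lambda_i$, since these ratios stay
away from $1$. Thus
\[
\Bigl(\sum_jd_{ij}^2\Bigr)^{1/2}=O_p\bigl(\bb\sqrt M+(\bb+M^{-1/2})\|B\|_F\bigr)=O_p(\bb\sqrt M),
\]
where we used $\|B\|_F\lesssim\min(\sqrt M,M\bb)$. Build $\widehat L_i$ and $L_i$ from
the same $Z_{kj}$. Given the data, the $i$th component of
$\widehat\cL-\sum_im_iL_i$ has second moment
\[
\frac{16s(s+1)}{M^4}\Bigl[\Bigl(\sum_jd_{ij}\Bigr)^2+2\sum_jd_{ij}^2\Bigr]
=O_p(\phi^2\bb^2/M)=o_p(\varsigma^2).
\]
By \eqref{eq:anti}, the conditional distribution function of $\widehat\cL$ is uniformly
within $o_p(1)$ of the continuous distribution function of $\cL^\circ$. By
Theorem~\ref{thm:law}(i), the distribution function of $\hD^2$ is uniformly within
$o(1)$ of it. The rejection probability therefore tends to $\alpha$.
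\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Anderson(1963)]{Anderson} T.~W. Anderson. Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34, 1963.
\bibitem[Bao et~al.(2022)]{BDWW} Z.~Bao, X.~Ding, J.~Wang and K.~Wang. Statistical inference for principal components of spiked covariance matrices. \emph{Ann. Statist.} 50, 2022. arXiv:2008.11903.
\bibitem[Bun et~al.(2018)]{BBP} J.~Bun, J.-P. Bouchaud and M.~Potters. Overlaps between eigenvectors of correlated random matrices. \emph{Phys. Rev. E} 98, 052145, 2018.
\bibitem[Carbery and Wright(2001)]{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem[Chen et~al.(2021)]{CCFM} Y.~Chen, Y.~Chi, J.~Fan and C.~Ma. Spectral methods for data science: a statistical perspective. \emph{Found. Trends Mach. Learn.} 14, 2021.
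\bibitem[Davis and Kahan(1970)]{DK} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem[Dinh et~al.(2026)]{DLH} T.~H. Dinh, C.~T. Le and M.~T. Ho. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989, 2026.
\bibitem[Donoho et~al.(2018)]{DGJ} D.~Donoho, M.~Gavish and I.~Johnstone. Optimal shrinkage of eigenvalues in the spiked covariance model. \emph{Ann. Statist.} 46, 2018.
\bibitem[D\"ornemann and Paul(2024)]{DP} N.~D\"ornemann and D.~Paul. Detecting spectral breaks in spiked covariance models. arXiv:2404.19176, 2024.
\bibitem[El~Karoui and Purdom(2019)]{EKP} N.~El~Karoui and E.~Purdom. The non-parametric bootstrap and spectral analysis in moderate and high-dimension. \emph{Proc. AISTATS}, 2019.
\bibitem[Fan et~al.(2024)]{FLXZ} J.~Fan, Y.~Li, N.~Xia and X.~Zheng. Tests for principal eigenvalues and eigenvectors. arXiv:2405.06939, 2024.
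\bibitem[Gordon(1985)]{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem[Jirak and Wahl(2022)]{JW} M.~Jirak and M.~Wahl. Quantitative limit theorems and bootstrap approximations for empirical spectral projectors. arXiv:2208.12871, 2022.
\bibitem[Koltchinskii and Lounici(2017a)]{KLa} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 2017.
\bibitem[Koltchinskii and Lounici(2017b)]{KLb} V.~Koltchinskii and K.~Lounici. Normal approximation and concentration of spectral projectors of sample covariance. \emph{Ann. Statist.} 45, 2017.
\bibitem[Koman(2026)]{Koman} A.~Koman. Error propagation in spectral functionals of shrinkage covariance estimators: perturbation bounds and calibrated inference. arXiv:2607.06373, 2026.
\bibitem[Naumov et~al.(2019)]{NSU} A.~Naumov, V.~Spokoiny and V.~Ulyanov. Bootstrap confidence sets for spectral projectors of sample covariance. \emph{Probab. Theory Related Fields} 174, 2019.
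\bibitem[Pacco and Ros(2023)]{PR} A.~Pacco and V.~Ros. Overlaps between eigenvectors of spiked, correlated random matrices: from matrix PCA to random Gaussian landscapes. arXiv:2303.04002, 2023.
\bibitem[Pastur and Shcherbina(2011)]{PS} L.~Pastur and M.~Shcherbina. \emph{Eigenvalue Distribution of Large Random Matrices}. American Mathematical Society, 2011.
\bibitem[Paul(2007)]{Paul} D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 2007.
\bibitem[Riabov et~al.(2025)]{RTB} V.~Riabov, K.~Tikhonov and J.-P. Bouchaud. Eigenvector overlaps of sample covariance matrices with intersecting time periods. arXiv:2509.25076, 2025.
\bibitem[Shlyakhtenko(1999)]{Shl} D.~Shlyakhtenko. $A$-valued semicircular systems. \emph{J. Funct. Anal.} 166, 1999.
\bibitem[Silin and Fan(2020)]{SF} I.~Silin and J.~Fan. Hypothesis testing for eigenspaces of covariance matrix. arXiv:2002.09810, 2020.
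\bibitem[Xu et~al.(2026)]{XWF} X.~Xu, M.~Wen and L.~Feng. Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models. arXiv:2609.37906, 2026.
\end{thebibliography}

\end{document}
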